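# A CRITICAL STEP-SIZE RATIO FOR REINFORCE IN TABULAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With one small step size shared by all stages, softmax REINFORCE can incur linear regret for a number of episodes that is an exponential tower in the horizon $H$. We ask what happens when each stage uses a step $\lambda$ times larger than the preceding stage, and we find a phase transition. For $A$ actions, bounded branching, and a small Bellman gap $\Delta$, the critical ratio is of order $\log(1/\Delta)/\log\log(1/\Delta)$ if $A=2$. If $A\ge3$, it is $\Delta^{-(A-2)/(A+1)}$ up to logarithmic factors. Above this ratio, expected regret over $K$ episodes is $O(\log^2K)$ with a coefficient that is singly exponential in $H$ and independent of reachability probabilities. Below it, a tower of height $H-2$ persists under a polynomial step cap. For $A\ge3$, geometric steps attain the best gap exponent among all capped stagewise steps, up to an additive constant. For $A=2$ and fixed $H$, a tuning that ignores the gap gives $\widetilde O(\sqrt K)$ regret without regularization or explicit exploration. For $A\ge3$, every choice of stagewise steps bounded by one has worst-case regret $K^{1-O(1/H)}$.

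## 1 INTRODUCTION

REINFORCE (Williams, 1992) explores only through the randomness of the policy that it optimizes. In finite-horizon tabular Markov decision processes (MDPs), this suffices for almost sure convergence (Robertson et al., 2025). Anonymous (2026) obtained $O_{\mathcal M}(\log^2K)$ expected regret and also showed that the initial learning period can be an exponential tower in $H$.

That analysis bounds the *Bellman debt*, the downward pressure that errors at later stages exert on optimal logits. It cancels the debt by weighting stages geometrically in a potential function. These weights never enter the update, so they cannot shorten the delay. This suggests a question:

> *If geometric stage weights are placed in the step sizes, does the tower disappear? How large must their ratio be?*

**Challenge.** Training late stages first is a familiar idea (Klein et al., 2024). With a fixed ratio, however, all stages move together. An optimal action falls behind while its continuation is being learned, and its recovery creates new debt one stage earlier. We must determine when this recursion stays bounded. Two ideas answer this.

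**Contribution 1: Clipped Debt Is Discounted by Distance.** We count only the part of a downstream error that exceeds a tolerance. This clipped debt is bounded by clipped downstream regrets, with stage $h+i$ discounted by $\lambda^{-i}$. The resulting condition on $\lambda$ involves neither $H$ nor $K$.

**Contribution 2: Poor Actions Amplify Debt.** Suppressing clearly poor actions magnifies a small lead of a nearly optimal action over the optimal one. We bound this amplification by tracking debt at two tolerances, and we construct a state that attains the bound up to logarithms.

Together, these locate the transition at

$$
\lambda\asymp\frac{\log(1/\Delta)}{\log\log(1/\Delta)}\quad(A=2),\qquad\qquad \lambda=\widetilde\Theta\Big(\Delta^{-\frac{A-2}{A+1}}\Big)\quad(A\ge3).
$$

Section 2 fixes the model, Sections 3–4 give the upper bounds and their main ingredients, and Section 5 gives the lower bounds. Proofs are in Appendices A–D, related work in Appendix E, and limitations in Appendix F.

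## 2 SETTING AND ALGORITHM

### 2.1 MDP and Notation

The MDP has disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_H$ with $S$ states in total, $A\ge2$ actions, and an arbitrary initial distribution on $\mathcal S_1$. Unreachable states are discarded. Rewards are nonnegative and may be random, and **the total reward of an episode is at most one**. Each state has at most $B\ge1$ possible children, counted over all actions. Deterministic transitions allow $B=A$.

The Bellman gap of action $a$ at state $s$ is $\Delta_a=V^\star(s)-Q^\star(s,a)$. The MDP has *gap at least* $\Delta\in(0,1]$ if every positive Bellman gap is at least $\Delta$. Ties are allowed. Set

$$
\kappa:=\frac{A-2}{A+1},\qquad L:=3+\log(1/\Delta).
$$

The symbol $C_A$ denotes a constant that depends only on $A$ and may change between lines. The regret $\mathrm{Reg}_K$ is the sum over $k\le K$ of the optimal expected return minus the expected return of the episode-$k$ policy $\pi_k$.

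Anonymous (2026) allows reward up to one at every stage. Dividing those rewards by $H$ gives our model with $\Delta=\Delta_{\min}/H$.

### 2.2 Stagewise REINFORCE

A *profile* is a vector of positive steps $(\eta_1,\dots,\eta_H)$, held fixed during the run. Logits start at $\theta_1=0$, and $\pi_k(\cdot\mid s)$ is the softmax of $\theta_k(s,\cdot)$. Episode $k$ samples one trajectory $(s_h,a_h)_{h\le H}$ with returns-to-go $G_h$ and updates

$$
\theta_{k+1}(s,a)=\theta_k(s,a)+\eta_h\mathbf 1\{s_h=s\}\big(\mathbf 1\{a_h=a\}-\pi_k(a\mid s)\big)G_h,\qquad s\in\mathcal S_h. \tag{1}
$$

The *geometric profile* $(\eta,\lambda)$ is $\eta_h=\eta\lambda^{h-H}$, where $\lambda\ge1$. Ordinary REINFORCE has $\lambda=1$.

**Local quantities.** Fix $s\in\mathcal S_h$ and suppress it from the notation. Let $d_k(s)$ be its occupancy under $\pi_k$. We use the inverse coordinates and a discrete version of the local clock of Anonymous (2026):

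$$
X_{k,a}=e^{-\theta_{k,a}},\quad Z_k=\sum_aX_{k,a}^{-1},\quad t_k=\eta_hd_k(s),\quad c_k=\frac{t_k}{Z_k},\quad \tau_k=\sum_{j<k}t_j,\quad\chi_k=\sum_{j<k}c_j .
$$

We call $\tau$ the *local time* and $\chi$ the *local clock*. The logits at a state sum to zero, so

$$
\prod_aX_{k,a}=1,\qquad Z_k\ge A,\qquad t_k\pi_{k,a}=c_k/X_{k,a}. \tag{2}
$$

Define the local loss $\ell_k(s)=\sum_a\pi_{k,a}\Delta_a$ and the downstream error $e_{k,a}=Q^\star(s,a)-Q^{\pi_k}(s,a)\ge0$. Unrolling the Bellman equations gives

$$
e_{k,a}=\sum_{i=1}^{H-h}\mathbb E^{\pi_k}[\ell_k(s_{h+i})\mid s,a],\qquad
\mathrm{Reg}_K=\sum_h\frac1{\eta_h}\sum_{s\in\mathcal S_h}\sum_{k\le K}t_k(s)\ell_k(s). \tag{3}
$$

## 3 MAIN RESULTS

### 3.1 Regret Bound

For a sufficiently large constant $\bar C_A$ depending only on $A$, define

$$
\lambda_+:=\bar C_AB\times\begin{cases}L/\log L,&A=2,\\ \Delta^{-\kappa}L,&A\ge3.\end{cases} \tag{4}
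$$

**Theorem 3.1 (Regret above the critical ratio).** *Let the MDP have gap at least $\Delta$, and let $K\ge2$. Every geometric profile with*

$$
\lambda\ge\lambda_+,\qquad \eta\le\frac{10^{-7}\Delta^2}{L\log(ASK)} \tag{5}
$$

*satisfies*

$$
\mathbb E[\mathrm{Reg}_K]\le \frac{C_AS\lambda^{H-1}}{\eta}\big(\log K+L+\Delta^{-\kappa}\big)+1 .
$$

**Corollary 3.2.** *With equality in both parts of (5),*

$$
\mathbb E[\mathrm{Reg}_K]\le C_A\,S\,\lambda_+^{H}\,\Delta^{-2}L^2\log^2(ASK).
$$

The tuning and the bound do not depend on the smallest initial or transition probability. Some exponential dependence on $H$ is necessary. If only one action sequence is rewarded, no logit moves until that sequence is sampled, which takes $A^H$ episodes on average.

### 3.2 Step Selection Without a Gap

**Theorem 3.3 (Square-root regret with two actions).** *Let $A=2$ and $\Lambda=\log(6SK)$. Use the geometric profile with $\lambda=33B\Lambda$ and $\eta=\sqrt{S\lambda^{H-1}/(3^HK)}$. For every MDP, whatever its gaps,*

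$$
\mathbb E[\mathrm{Reg}_K]\le16\Lambda\sqrt{3^H\lambda^{H-1}SK}+1 .
$$

For fixed $H,S,B$, this is $\sqrt K$ times a power of $\log K$. Corollary 5.3 shows that the restriction to two actions is essential.

## 4 MAIN TECHNIQUES

### 4.1 Clipped Bellman Debt

For a tolerance $\sigma\ge0$, define the clipped debt and the clipped regret of a state by

$$
D_s(\sigma)=\sum_{k\le K}t_k\sum_a\pi_{k,a}(e_{k,a}-\sigma)_+,\qquad F_s(\sigma)=\sum_{k\le K}t_k\big(\ell_k(s)-\sigma\big)_+ .
$$

**Lemma 4.1 (Discounted debt).** *For a geometric profile and $s\in\mathcal S_h$, on every sample path,*

$$
D_s(\sigma)\le\sum_{i=1}^{H-h}(B/\lambda)^i\max_{x\in\mathcal S_{h+i}}F_x(2^{-i}\sigma).
$$

*Proof.* By (3), convexity, and $\sum_i2^{-i}\le1$,

$$
(e_{k,a}-\sigma)_+\le\sum_i\mathbb E^{\pi_k}\big[(\ell_k(s_{h+i})-2^{-i}\sigma)_+\mid s,a\big].
$$

Multiply by $t_k\pi_{k,a}$ and sum over $a$. A state $x\in\mathcal S_{h+i}$ receives weight

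$$
\eta_h\,\mathbb P^{\pi_k}(s_h=s,\ s_{h+i}=x)\le\lambda^{-i}t_k(x). \tag{6}
$$

Only descendants of $s$ receive positive weight, and stage $h+i$ contains at most $B^i$ of them. Summing over $k$ proves the claim. □

### 4.2 Local Regret from Debt at Two Tolerances

We say that a state is *$\varepsilon$-tracked at episode $k$* if, for every action $a$,

$$
\Big|X_{k,a}-1-\sum_{j<k}c_j\big(V^{\pi_j}(s)-Q^{\pi_j}(s,a)\big)\Big|\le\varepsilon(1+\chi_k). \tag{7}
$$

This compares the iterates with their own accumulated drift. It needs only a step of order $\varepsilon^2$, up to logarithms (Lemma C.1). Writing $I_{k,a}=\sum_{j<k}c_je_{j,a}$ and subtracting two instances of (7) gives

$$
\big|X_{k,a}-X_{k,a'}-(\Delta_a-\Delta_{a'})\chi_k-I_{k,a}+I_{k,a'}\big|\le2\varepsilon(1+\chi_k). \tag{8}
$$

**Lemma 4.2 (Local regret).** *Set $\varepsilon=\Delta/(36\sqrt L)$ and $\delta_0=\Delta^{A/(A+1)}$. Suppose that the MDP has gap at least $\Delta$, that $\eta_h\le\varepsilon/2$, and that $s\in\mathcal S_h$ is $\varepsilon$-tracked at all $k\le K$. Suppose also that*

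$$
\begin{cases}D_s(\varepsilon)\le\tfrac12\log L,&A=2,\\ D_s(\varepsilon)\le\tfrac12\ \text{ and }\ D_s(\delta_0)\le\Delta^\kappa,&A\ge3.\end{cases} \tag{9}
$$

*Then, for every $\sigma\in(0,1]$,*

$$
F_s(\sigma)\le C_A\Big[L+\log\frac1\sigma+\Big(\frac{\delta_0}{\max\{\sigma,\Delta\}}\Big)^{A-2}\Big]. \tag{10}
$$

For $A\ge3$, the two conditions govern different periods. The bound at tolerance $\delta_0$ limits the lead that a competitor acquires early, when amplification is strongest. The bound at tolerance $\varepsilon$ controls the rest of the run.

*Proof sketch of Theorem 3.1.* By (10), clipped regret is $O(L)$ at tolerance $\delta_0$ and $O(L+\Delta^{-\kappa})$ at tolerance $\varepsilon$. Lemma 4.1 multiplies these quantities by $O(B/\lambda)$, which restores (9) one stage earlier. Backward induction therefore gives (10) with the same constant at every stage.

## 5 LOWER BOUNDS AND THE CRITICAL RATIO

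Let $\mathfrak M$ be the class of MDPs with horizon $H$, $A$ actions, gap at least $\Delta$, $S\le2H$, and $B\le2$. Call a profile *capped* if $\max_h\eta_h\le\min\{\Delta^2/L,\ \Delta/(16H^3)\}$. Define

$$
\lambda_-:=\begin{cases}L/(200\log L),&A=2,\\ \Delta^{-\kappa}/L,&A\ge3.\end{cases}
$$

**Theorem 5.1 (Tower below the critical ratio).** *For each $A\ge2$ there is $\Delta_A>0$ with the following property. For $\Delta\le\Delta_A$ and $H\ge3$, there is a deterministic MDP in $\mathfrak M$ on which every capped geometric profile with $1\le\lambda\le\lambda_-$ satisfies*

$$
\mathbb E[\mathrm{Reg}_K]\ge\Delta K/2\qquad\text{for all }K\le\exp^{\circ(H-2)}(3)/\eta_1 .
$$

Here $\exp^{\circ n}$ is the $n$-fold iterated exponential. Define the *learning time* of a profile as the least $K$ for which $\mathbb E[\mathrm{Reg}_K]<\Delta K/2$ throughout $\mathfrak M$. Fix $A$, a small $\Delta$, and $\lambda$, and optimize over capped geometric profiles. The learning time is $e^{O(H)}$ if $\lambda\ge\lambda_+$ and a tower if $\lambda\le\lambda_-$. These thresholds differ by a constant factor for $A=2$ and by $O_A(L^2)$ for $A\ge3$.

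The following calculation, made rigorous in Appendix D, explains the exponent. While the last stage learns, the optimal action before it falls behind a nearly optimal action by about $1/\lambda$ in inverse coordinates. Catching up takes clock $1/(\lambda\Delta)$. Meanwhile, the other $A-2$ actions raise $Z$ to about $\lambda^{-1}(\lambda\Delta)^{-(A-2)}$. Recovery thus takes local time $\lambda^{-A}\Delta^{-(A-1)}$ and passes debt $\lambda^{-(A+1)}\Delta^{-(A-2)}$ upstream. This debt exceeds one when $\lambda<\Delta^{-\kappa}$.

Nongeometric profiles cannot do substantially better.

**Theorem 5.2 (Arbitrary profiles).** *Fix $A,H\ge3$ and let $\Delta$ be sufficiently small. For every capped profile, some deterministic MDP in $\mathfrak M$ satisfies $\mathbb E[\mathrm{Reg}_K]\ge\Delta K/2$ for all $K\le\Delta^{-\kappa H}$.*

For small $\Delta$, Corollary 3.2 gives a capped profile with learning time at most $\Delta^{-\kappa H-4}$. The best learning time over all capped profiles therefore lies between

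$$
\Delta^{-\frac{A-2}{A+1}H}\qquad\text{and}\qquad\Delta^{-\frac{A-2}{A+1}H-4}.
$$

**Corollary 5.3 (Worst-case regret with three or more actions).** *Fix $A,H\ge3$ and let $K$ be sufficiently large. For every profile with $\max_h\eta_h\le1$, some deterministic MDP with $S\le2H$ and $B\le2$ satisfies $\mathbb E[\mathrm{Reg}_K]\ge\frac12K^{1-4/(\kappa H)}$.*

*Proof.* Apply Theorem 5.2 with $\Delta=K^{-1/(\kappa H)}$ to the profile $(\Delta^3\eta_h)_h$, which is capped for large $K$. Multiply the rewards of the resulting MDP by $\Delta^3$. On the scaled MDP, the original profile generates the same policies, so its expected regret is at least $\Delta^4K/2$. □

## 6 CONCLUSION

A fixed geometric rescaling of the steps reduces the tower delay of REINFORCE to a single exponential, once the ratio exceeds a threshold independent of the horizon. The threshold is nearly logarithmic in $1/\Delta$ for two actions and polynomial for three or more. The same difference separates square-root worst-case regret from regret that approaches linear order as the horizon grows.

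## A PROOFS OF THE REGRET BOUNDS

### A.1 Proof of Theorem 3.1 and Corollary 3.2

Take $\varepsilon$ and $\delta_0$ from Lemma 4.2, and note that $1+\chi_k\le K$ for $k\le K$. By Lemma C.1 and (5), all states are $\varepsilon$-tracked at all $k\le K$, except with probability at most

$$
2AS(2+\log_2K)(ASK)^{-4}\le1/K .
$$

The exceptional event contributes at most one to expected regret. We work on its complement.

We prove (9), and hence (10), by backward induction on the stage. At stage $H$ the debt is zero. Suppose that (10) holds after stage $h$, and let $s\in\mathcal S_h$. A sufficiently large $\bar C_A$ ensures $B/\lambda\le2^{-A}$. We have $\log(1/\varepsilon)=O(L)$ and $(\delta_0/\Delta)^{A-2}=\Delta^{-\kappa}$, so Lemma 4.1 gives

$$
D_s(\varepsilon)\le C_A\sum_{i\ge1}(B/\lambda)^i\big(L+i+\Delta^{-\kappa}\big)\le C_A\frac B\lambda\big(L+\Delta^{-\kappa}\big),
$$

$$
D_s(\delta_0)\le C_A\sum_{i\ge1}(B/\lambda)^i\big(L+i+2^{i(A-2)}\big)\le C_A\frac B\lambda L .
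$$

These constants depend neither on $h$ nor on $\bar C_A$. Choosing $\bar C_A$ large in (4) gives (9) at $s$ and closes the induction.

Finally,

$$
F_s(0)\le F_s(1/K)+1\le C_A(\log K+L+\Delta^{-\kappa}).
$$

Insert this in (3) and use $\eta_h^{-1}\le\lambda^{H-1}/\eta$ to obtain the theorem. The corollary follows from $\log K+L+\Delta^{-\kappa}\le C_A\lambda_+L\log(ASK)$. □

### A.2 Proof of Theorem 3.3

Put $\gamma=16\Lambda\eta$. The claimed bound equals $3^H\gamma K+1$, so we may assume $\gamma\le1$. Let $\gamma_h=3^{H-h}\gamma$, so that $\sum_{j>h}\gamma_j\le\gamma_h/2$.

Call $s\in\mathcal S_h$ *separated* if its two actions $o,b$ satisfy $\Delta_o=0$ and $\Delta_b>\gamma_h$. The other states contribute at most $K\sum_h\gamma_h\le3^H\gamma K/2$ to regret.

Apply Lemma C.2, with the negative sign and $\delta=\gamma/4$, to the optimal action of every separated state. The total failure probability is at most $Se^{-\Lambda}\le1/K$. On the good event, we show by backward induction that every separated state has $F_s(0)\le8\Lambda$.

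Let $\tilde e_k$ be the part of $e_{k,o}$ in (3) contributed by separated states. Then $e_{k,o}\le\gamma_h/2+\tilde e_k$. By (6) and the induction hypothesis,

$$
\sum_{k\le K}t_k\pi_{k,o}\tilde e_k\le8\Lambda\sum_{i\ge1}(33\Lambda)^{-i}\le\tfrac14 .
$$

The conditional drift of $\theta_{k,o}$ is

$$
t_k\pi_{k,o}\pi_{k,b}(\Delta_b+e_{k,b}-e_{k,o})\ge\tfrac12\Delta_bt_k\pi_{k,o}\pi_{k,b}-t_k\pi_{k,o}\tilde e_k .
$$

With $T_k=\sum_{j<k}t_j\pi_{j,o}\pi_{j,b}$, Lemma C.2 therefore gives

$$
\theta_{k,o}\ge\Delta_bT_k/4-1/2\qquad(k\le K+1).
$$

In particular, $\pi_{k,o}\ge1/4$, and $F_s(0)\le4\Delta_bT_{K+1}\le16\theta_{K+1,o}+8$.

The odds $e^{2\theta_{k,o}}=\pi_{k,o}/\pi_{k,b}$ increase only when $o$ is played. The increase is at most $e^{2\theta_{k,o}}(e^{2\eta\pi_{k,b}}-1)\le4\eta\le1$. Hence $2\theta_{K+1,o}\le\log(K+1)$ and $F_s(0)\le8\Lambda$, which completes the induction.

By (3), separated states contribute at most $8\Lambda S\lambda^{H-1}/\eta=3^H\gamma K/2$. The failure event adds at most one. □

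## B PROOF OF THE LOCAL REGRET LEMMA

Fix an optimal action $o$ and write $u_k=3\varepsilon(1+\chi_k)$. Let $\Gamma=\sqrt L$ if $A=2$ and $\Gamma=2$ otherwise. Then $e^{D_s(\varepsilon)}\le\Gamma$ by (9).

### B.1 Growth of Inverse Coordinates

We claim that, for $i\le k\le K$ and every action $a$,

$$
\max\{X_{k,a},\ I_{k,a}-I_{i,a}\}\le\Gamma\,(X_{i,a}+\Delta_a\chi_k+u_k). \tag{B.1}
$$

For $i\le n\le k$, set

$$
W_n=X_{i,a}+\Delta_a\chi_k+u_k+\sum_{i\le j<n}c_j(e_{j,a}-\varepsilon)_+ .
$$

Since $V^{\pi_j}(s)-Q^{\pi_j}(s,a)\le\Delta_a+e_{j,a}$, applying (7) at $i$ and $n$ gives $X_{n,a}\le W_n$. Also $I_{n,a}-I_{i,a}\le W_n$. By (2),

$$
W_{n+1}-W_n=X_{n,a}q_n\le W_nq_n,\qquad q_n:=t_n\pi_{n,a}(e_{n,a}-\varepsilon)_+ .
$$

As $\sum_nq_n\le D_s(\varepsilon)$, we obtain $W_k\le\Gamma W_i$, which proves (B.1).

### B.2 Lower Bounds for Suboptimal Coordinates

For each suboptimal action $b$, we find $\beta\ge\Delta$ and $M_b$ such that, for all $k\le K$,

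$$
X_{k,b}\ge\begin{cases}\beta/M_b,&\Delta_b\chi_k\le\beta,\\ \Delta_b\chi_k/4,&\Delta_b\chi_k>\beta.\end{cases} \tag{B.2}
$$

**Two actions.** Here $\Gamma u_k\le(1+\Delta_b\chi_k)/12$. By (B.1) with $i=1$, both $X_{k,o}$ and $I_{k,o}$ are at most $\Gamma+(1+\Delta_b\chi_k)/12$. Equation (8) then gives

$$
X_{k,b}\ge\tfrac56\Delta_b\chi_k-\tfrac76\Gamma .
$$

If $\Delta_b\chi_k\le2\Gamma$, we also have $X_{k,b}=1/X_{k,o}\ge1/(2\Gamma)$. Thus (B.2) holds with $\beta=2\Gamma$ and $M_b=4L$.

**Three or more actions.** Define

$$
\delta=\max\{\delta_0,\Delta_b\},\qquad r=\frac{\delta}{\Delta_b},\qquad\omega_a=1+\frac{\Delta_a}\delta,\qquad m=\Big(\prod_a\omega_a\Big)^{-1/A}.
$$

Then $\prod_a(m\omega_a)=1$ and $m\le1$. Since $\omega_o=1$, $\omega_b\le2$, and $\omega_a\le2/\delta$,

$$
2m\ge\delta^{(A-2)/A}\ge\max\{\delta,\Delta^\kappa\},\qquad u_k\le\frac m6+\frac{\Delta_b\chi_k}{12}. \tag{B.3}
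$$

Let $i$ be the first episode with $\chi_i\ge m/\delta$, or $K$ if there is none up to $K$.

*Episodes $k\le i$.* Clock increments are at most $1/2\le m/\delta$. Hence $\chi_k\le2m/\delta$ and $u_k\le m$. Applying (B.1) from episode one gives $X_{k,a}\le4\omega_a$. The second debt condition, with (2) and (B.3), yields

$$
I_{k,a}\le\delta_0\chi_k+4\omega_aD_s(\delta_0)\le10m\omega_a .
$$

By (8), every action satisfies

$$
\Delta_a\chi_k-11m\le X_{k,a}-X_{k,o}\le12m\omega_a. \tag{B.4}
$$

If $X_{k,b}\le m$, then (B.4) gives $X_{k,o}\le12m$, and so $X_{k,a}\le24m\omega_a$ for all $a$. The product identity in (2) then gives $X_{k,b}\ge m/24^{A-1}$. This bound also holds trivially if $X_{k,b}>m$. Note that $\Delta_b\chi_k\le2m$ in these episodes.

*Episodes $k>i$.* If such episodes exist, then $\chi_i\ge m/\delta$. If we had $X_{i,o}>12m$, then (B.4) would give $X_{i,a}>m\omega_a$ for every $a$, contradicting $\prod_aX_{i,a}=1$. Therefore

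$$
X_{i,o}\le12m,\qquad X_{i,a}\le24m\omega_a .
$$

Restarting (B.1) at $i$ gives $I_{k,o}\le34m+2u_k$. By (8) and (B.3),

$$
X_{k,b}\ge\Delta_b\chi_k-34m-3u_k\ge\tfrac34\Delta_b\chi_k-35m .
$$

This proves the second line of (B.2) with $\beta=70m$.

If instead $\Delta_b\chi_k\le70m$, then $u_k\le6m$ and $\Delta_a\chi_k\le70rm\omega_a$. Now (B.1) gives $X_{k,o}\le36m$ and $X_{k,a}\le200rm\omega_a$. Using the latter bound for the $A-2$ actions other than $o$ and $b$,

$$
X_{k,b}=\prod_{a\ne b}X_{k,a}^{-1}\ge\frac m{36(200r)^{A-2}} .
$$

Thus (B.2) holds with $M_b=2520(200r)^{A-2}$.

### B.3 Summation in the Local Clock

We have $(\ell_k-\sigma)_+\le\sum_b(\pi_{k,b}\Delta_b-\sigma/A)_+$. Only actions with $\Delta_b\ge\max\{\sigma/A,\Delta\}$ contribute. Fix one of them. By (2), its episode-$k$ contribution to $F_s(\sigma)$ is at most $c_k\Delta_b/X_{k,b}$.

Episodes with $\Delta_b\chi_k\le\beta$ have total clock at most $\beta/\Delta_b+\eta_h$. By (B.2), they contribute at most $2M_b$.

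In the remaining episodes, $\chi_k>\Delta\ge c_k$ and $\pi_{k,b}\Delta_b\le4/(A\chi_k)$. Such an episode contributes only if $\chi_k<4/\sigma$, and then contributes at most

$$
4c_k/\chi_k\le8\log(\chi_{k+1}/\chi_k).
$$

These terms sum to at most $8\log(5/(\sigma\Delta))$.

For $A=2$ we have $M_b=4L$. For $A\ge3$, every contributing action has $r\le1+A\delta_0/\max\{\sigma,\Delta\}$. Summing over $b$ proves (10). □

## C CONCENTRATION IN LOCAL TIME

Write $\mathbb E_k$ for expectation given the episodes before $k$. For a fixed action $a$, the increment $Y_k=\theta_{k+1,a}-\theta_{k,a}$ in (1) satisfies

$$
|Y_k|\le\eta_h,\quad \mathbb E_kY_k=t_k\pi_{k,a}\big(Q^{\pi_k}(s,a)-V^{\pi_k}(s)\big),\quad\mathbb E_kY_k^2\le\eta_ht_k\pi_{k,a}(1-\pi_{k,a}). \tag{C.1}
$$

We use the inequality of Freedman (1975) in the following form. If a martingale starts at zero, has increments bounded by $R$, and has predictable variation at most $v$, then

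$$
\mathbb P\big(\sup_k|M_k|\ge x\big)\le2\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
$$

**Lemma C.1 (Tracking).** *Let $0<\varepsilon\le1$, $\eta_h\le\varepsilon/2$, and $N\ge1$. With probability at least*

$$
1-2A(2+\log_2N)\,e^{-\varepsilon^2/(300\eta_h)},
$$

*a given state in $\mathcal S_h$ is $\varepsilon$-tracked at every $k$ with $1+\chi_k\le N$.*

*Proof.* Fix $a$ and put $U_k=X_{k+1,a}-X_{k,a}=X_{k,a}(e^{-Y_k}-1)$. For $|y|\le1$, we have $0\le e^{-y}-1+y\le y^2$ and $|e^{-y}-1|\le2|y|$. With (2) and (C.1), these give

$$
\big|\mathbb E_kU_k-c_k(V^{\pi_k}(s)-Q^{\pi_k}(s,a))\big|\le\eta_hc_k,\qquad|U_k|\le2\eta_hX_{k,a},\qquad\mathbb E_kU_k^2\le4\eta_hX_{k,a}c_k .
$$

For each $n\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$, sum the centered increments $U_j-\mathbb E_jU_j$ over those $j$ with $1+\chi_{j+1}\le n$ and $X_{j,a}\le2n$. Both conditions are known before episode $j$. The resulting martingale has increments at most $8\eta_hn$ and predictable variation at most $8\eta_hn^2$. Its absolute value stays below $\varepsilon n/4$, except with probability at most $2e^{-\varepsilon^2/(300\eta_h)}$.

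Intersect these events over $a$ and $n$, and induct on $k$. Let $n$ be the least power of two with $n\ge1+\chi_k$. Tracking at $j<k$ implies $X_{j,a}\le2(1+\chi_j)\le2n$, so no increment before $k$ was omitted. The error in (7) is therefore at most $\varepsilon n/4+\eta_h\chi_k\le\varepsilon(1+\chi_k)$. □

**Lemma C.2 (Logit noise).** *Let $M_k=\sum_{j<k}(Y_j-\mathbb E_jY_j)$ and $T_k=\sum_{j<k}t_j\pi_{j,a}(1-\pi_{j,a})$. For $0<\delta\le1$ and either fixed sign,*

$$
\mathbb P\big(\exists k:\ \pm M_k\ge\tfrac14+\delta T_k\big)\le e^{-\delta/(4\eta_h)} .
$$

*Proof.* Let $\zeta=\pm\delta/\eta_h$. By (C.1) and $e^y\le1+y+y^2$ on $[-1,1]$, the process $\exp(\zeta M_k-|\zeta|\delta T_k)$ is a nonnegative supermartingale starting at one. Apply the maximal inequality. □

## D PROOFS OF THE LOWER BOUNDS

Throughout this appendix, the profile is capped and $\Delta$ is sufficiently small in terms of $A$. Write $\lambda_h=\eta_{h+1}/\eta_h$ and $\bar\lambda_h=\max\{1,\lambda_h\}$.

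### D.1 Chains

A chain has one active state at each of several consecutive stages. At each active state but the last, action $o$ pays zero and continues to the next. Every other action, and every action at the last active state, pays a fixed reward and enters a zero-reward tail. We use three kinds of active state.

| State | Rewards |
|---|---|
| End state, which is last | $o$ pays $1$, and the other actions pay $0$ |
| Amplifier, directly before the end state | $b$ pays $1-4\Delta$, and the $A-2$ other exits pay $0$ |
| Gate with payoff $v$ | all $A-1$ exits pay $v$ |

Every active state has optimal value one. A chain can start at any stage if we precede it by states at which all actions continue with zero reward. Thus $S\le2H$ and $B\le2$.

Primes denote quantities at the next active state. At an active state of stage $h$,

$$
t'_k=\lambda_ht_k\pi_{k,o}. \tag{D.1}
$$

Let $\mathcal E$ be the event of Lemma C.1 with $\varepsilon=\Delta/2$ and $N=\Delta^{-A}$, imposed at the end state and at the amplifier if there is one. Its failure probability is at most $C_ALe^{-L/1200}\le1/4$.

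On $\mathcal E$, at either state, $\chi_k\le1/20$ implies $X_{k,a}\in[0.9,1.1]$ for all $a$. Since $\chi_k\le\tau_k/2$,

$$
\tau_k\le1/10\ \text{ at the end state}\quad\Longrightarrow\quad\pi_{k,o}\le2/3\ \text{ there}. \tag{D.2}
$$

### D.2 Delay at the Amplifier

**Lemma D.1.** *Place the amplifier at stage $h$, and let $\nu$ be the first episode in which its value exceeds $1-2\Delta$. On $\mathcal E\cap\{\nu<\infty\}$, its local time satisfies:*

1. *If $A\ge3$ and $\bar\lambda_h\le\Delta^{-(A-2)/A}$, then $\tau_\nu\ge C_A^{-1}\bar\lambda_h^{-A}\Delta^{-(A-1)}$.*
2. *If $A=2$ and $1\le\lambda_h\le L/(200\log L)$, then $\tau_\nu\ge L^2/\Delta$.*

*Proof.* If $1+\chi_\nu>N$, both conclusions follow from $\tau_\nu\ge2\chi_\nu$. Assume otherwise. Only $o$ has a downstream error, so write $I_k=I_{k,o}$. For $k\le\nu$, (8) gives

$$
X_{k,o}-X_{k,b}\ge I_k-5\Delta(1+\chi_k). \tag{D.3}
$$

Every exit loses at least $4\Delta$, so $\pi_{\nu,o}>1/2$. Hence $X_{\nu,o}<X_{\nu,b}$ and

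$$
I_\nu\le5\Delta(1+\chi_\nu). \tag{D.4}
$$

*Part 1.* Let $\alpha=1/(20A\bar\lambda_h)$. While $\chi_k\le\alpha$, the normalizer is at most $2A$, so $\tau_k\le2A\alpha$ and $\tau_k'\le1/10$. Then $e_{k,o}\ge1/3$ by (D.2), and the amplifier's value is at most $1-4\Delta$. It follows that $\chi_\nu>\alpha$, and that $I_k\ge\alpha/3$ whenever $\chi_k\ge\alpha$.

Put $R=\alpha/(60\Delta)$. This is at least $\Delta^{-2/A}/(1200A)$ and is therefore large. By (D.4), $1+\chi_\nu\ge4R$.

Consider the episodes with $R\le1+\chi_k\le2R$. They precede $\nu$ and have total clock at least $R/2$. In each of them, (D.3) gives $X_{k,o}\ge\alpha/6$. For each zero-reward exit $a$, (8) gives

$$
X_{k,a}\ge X_{k,a}-X_{k,b}\ge\chi_k-5\Delta(1+\chi_k)\ge R/2 .
$$

Hence

$$
Z_k\ge X_{k,b}^{-1}=\prod_{a\ne b}X_{k,a}\ge(\alpha/6)(R/2)^{A-2}.
$$

Summing $t_k=Z_kc_k$ over these episodes yields $\tau_\nu\ge(\alpha/6)(R/2)^{A-1}$, as required.

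*Part 2.* Let $b$ also denote the zero-reward action at the end state. While $\chi_k'<\Delta^{-1/4}$, tracking gives $X'_{k,b}\le2(1+\chi'_k)\le4\Delta^{-1/4}$. Thus

$$
e_{k,o}=\pi'_{k,b}=\frac1{1+(X'_{k,b})^2}\ge\frac{\sqrt\Delta}{17}\ge10\Delta ,
$$

and these episodes precede $\nu$. So there is a first episode $n\le\nu$ with $\chi_n'\ge\Delta^{-1/4}$.

For $k<n$, we have $I_k\ge10\Delta\chi_k$. Adding (D.3) to $X_{k,o}+X_{k,b}\ge2$ gives $X_{k,o}\ge(1+I_k)/4$. By (2) and (D.1),

$$
I_{k+1}-I_k=X_{k,o}q_k,\qquad q_k:=t_k\pi_{k,o}e_{k,o}=\frac{c_k'}{\lambda_hX'_{k,b}}\ge\frac{c_k'}{2\lambda_h(1+\chi_k')} .
$$

Since $q_k\le1$, we have $\log(1+q_k/4)\ge q_k/5$. Therefore

$$
\log(1+I_n)\ge\frac15\sum_{k<n}q_k\ge\frac{\log(1+\chi'_n)}{10\lambda_h}\ge\frac{\log(1/\Delta)}{40\lambda_h}\ge3\log L .
$$

By (D.4), $\tau_\nu\ge\chi_\nu\ge(L^3-1)/(5\Delta)-1\ge L^2/\Delta$. □

### D.3 Delay at a Gate

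The next lemma adapts the sampled chain argument of Anonymous (2026, Appendix E.3) to $A$ actions and unequal steps.

**Lemma D.2.** *Fix a gate at stage $h$ with payoff $v$, and fix $0<\delta\le1$. With probability at least $1-e^{-\delta/(8\eta_h)}$, the following holds for every finite $\nu$. If $Q^{\pi_k}(s,o)\le v-\delta$ for all $k<\nu$, then*

$$
\tau_\nu\ge\frac2\delta\Big[\exp\Big(\frac{\delta\tau'_\nu}{6\lambda_h}\Big)-1\Big].
$$

*Proof.* Apply Lemma C.2 to $o$, with the positive sign and parameter $\delta/2$. For $k\le\nu$, the accumulated drift is at most $-\delta T_k$, so $\theta_{k,o}\le1/4-\delta T_k/2$. The other logits sum to $-\theta_{k,o}$, so one of them is at least $-\theta_{k,o}/(A-1)$. Consequently,

$$
\frac{\pi_{k,o}}{1-\pi_{k,o}}\le\exp\Big(\frac A{A-1}\theta_{k,o}\Big)\le e^{1/2-\delta T_k/2}.
$$

Let $w_k=\sum_{j<k}t_j\pi_{j,o}=\tau'_k/\lambda_h$. The display implies $1-\pi_{k,o}\ge1/3$. Hence $T_k\ge w_k/3$ and $1/\pi_{k,o}\ge e^{-1/2+\delta w_k/6}$. The increments of $w$ are at most one, so

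$$
\tau_\nu=\sum_{k<\nu}\frac{w_{k+1}-w_k}{\pi_{k,o}}\ge e^{-2/3}\int_0^{w_\nu}e^{\delta w/6}\,dw\ge\frac2\delta\big(e^{\delta w_\nu/6}-1\big).\qquad\square
$$

### D.4 Proof of Theorem 5.1

Put the end state at stage $H$ and the amplifier at stage $H-1$. For $1\le i\le H-2$, put gate $i$ at stage $H-1-i$ with payoff $v_i$, where

$$
v_i=1-\Delta-\frac\Delta{i+1}\quad(i\ge0),\qquad\delta_i=v_i-v_{i-1}=\frac\Delta{i(i+1)} .
$$

This MDP belongs to $\mathfrak M$. Let $\nu$ be as in Lemma D.1. Before $\nu$, the amplifier's value is at most $v_0$. By induction on $i$, gate $i$ has $Q^{\pi_k}(s,o)\le v_i-\delta_i$ and value at most $v_i$. Each episode before $\nu$ thus has regret at least $\Delta$.

Apply Lemma D.2 at gate $i$ with parameter $\delta_i$. By the cap, the gate events fail with total probability at most $He^{-2H}\le1/4$. They and $\mathcal E$ hold together with probability at least $1/2$. Work on this event and suppose $\nu<\infty$.

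Let $\tau^{(i)}$ be the local time of gate $i$ at episode $\nu$, and let $\tau^{(0)}$ be that of the amplifier. Set $y_i=\delta_i\tau^{(i-1)}/(6\lambda)$. Since $\delta_{i+1}/\delta_i\ge1/3$, Lemma D.2 gives

$$
\tau^{(i)}\ge\frac2{\delta_i}(e^{y_i}-1),\qquad y_{i+1}\ge\frac{e^{y_i}-1}{9\lambda}. \tag{D.5}
$$

For $A\ge3$, Lemma D.1 yields

$$
y_1\ge C_A^{-1}\lambda^{-(A+1)}\Delta^{-(A-2)}\ge C_A^{-1}L^{A+1}.
$$

For $A=2$, it yields $y_1\ge L^2/(12\lambda)\ge L/12$. In both cases, $y_1\ge2\log(36\lambda)$ for small $\Delta$.

Let $z_i=y_i-\log(36\lambda)$. If $z_i\ge\log(36\lambda)$, then (D.5) gives $y_{i+1}\ge2e^{z_i}$, and hence $z_{i+1}\ge e^{z_i}$. Since $z_1\ge\log(36\lambda)>3$, the root satisfies

$$
\eta_1(\nu-1)=\tau^{(H-2)}\ge e^{z_{H-2}}\ge\exp^{\circ(H-2)}(3).
$$

For every stated $K$, we conclude that $\nu>K$ with probability at least $1/2$. □

### D.5 Proof of Theorem 5.2

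Now let $\Delta$ be small in terms of both $A$ and $H$. In each case below, we choose a chain on which the first $\lfloor\Delta^{-\kappa H}\rfloor$ episodes all have regret at least $\Delta$, with probability at least $1/2$. We work on $\mathcal E$, intersected with the event of Lemma D.2 when a gate is present.

**Case 1: $\lambda_h\le L^{-2}$ for some $h$.** Put a gate with payoff $5/6$ at stage $h$, followed by the end state. Let $\nu$ be the first episode with $\pi'_{k,o}>2/3$. Earlier episodes have regret at least $1/6$. If $\nu$ is finite, then $\tau'_\nu>1/10$ by (D.2). Lemma D.2 with $\delta=1/6$ gives

$$
\nu-1\ge\tau_\nu\ge e^{L^2/360}-1\ge\Delta^{-\kappa H}.
$$

**Case 2: $\bar\lambda_{h-1}\bar\lambda_h^A\le\Delta^{-(A-2)}L^{-2}$ for some $2\le h\le H-1$.** Put gate $1$, the amplifier, and the end state at stages $h-1$, $h$, and $h+1$. Take $\nu$ from Lemma D.1. Earlier episodes have regret at least $\Delta$. If $\nu$ is finite, Lemma D.1 shows that the exponent in Lemma D.2, with $\delta=\Delta/2$, is at least

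$$
C_A^{-1}\bar\lambda_{h-1}^{-1}\bar\lambda_h^{-A}\Delta^{-(A-2)}\ge L^2/C_A .
$$

Hence $\nu-1\ge e^{L^2/C_A}-1\ge\Delta^{-\kappa H}$.

**Case 3: neither condition holds.** Multiply the $H-2$ reversed inequalities from Case 2. Each $\bar\lambda_h\ge1$ appears with total exponent at most $A+1$, so

$$
\prod_{h<H}\bar\lambda_h\ge\Delta^{-\kappa(H-2)}L^{-H}.
$$

Since Case 1 fails, $\lambda_h\ge L^{-2}\bar\lambda_h$ for every $h$. The cap and $\kappa<1$ now give

$$
\eta_1=\frac{\eta_H}{\prod_{h<H}\lambda_h}\le\Delta^{2+\kappa(H-2)}L^{3H}\le\frac{\Delta^{\kappa H}}{10}.
$$

Put the end state at stage one. By (D.2), every episode $k\le\Delta^{-\kappa H}$ has regret at least $1/3$. □

## E RELATED WORK

**Regret of REINFORCE.** The closest work is Anonymous (2026). We take from it the Bellman debt, inverse coordinates, the local clock, and the gate mechanism. Its upper bound uses one step size and deterministic rewards, and its coefficient depends on reachability probabilities and can be tower-sized. Recursive suppression of optimal actions was identified earlier by Li et al. (2023). Zhang et al. (2021) obtain regret with exponent $5/6$ in discounted MDPs using a log barrier and policy floors. Optimistic policy optimization achieves square-root regret with polynomial dependence on the horizon (Shani et al., 2020). Our upper bounds do not improve on such algorithms, since their subject is the unregularized update (1).

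**Unequal treatment of stages and states.** Separating timescales is a classical device in stochastic approximation (Borkar, 1997). Klein et al. (2024) train one stage at a time, backward from the horizon, using batches and a full-support start distribution at each stage. They note that uniform play can supply those distributions, and they bound the error of the final policy. Laroche and Tachet des Combes (2021) study exact updates with arbitrary state weights and obtain a convergence criterion and asymptotic rates. These works do not determine how much separation simultaneous on-policy updates require.

**Bandits and clipping.** Baudry et al. (2025) and Jia and Ouyang (2026) give logarithmic bandit regret for small constant steps. Appendix A.2 reads regret from the drift of the optimal logit, as do Baudry et al. (2025) and Lattimore (2026b). Lattimore (2026a) shows that many poor arms can magnify an imbalance between two good arms. Our amplifier has the same reward pattern. In that work the imbalance comes from noise. Here it comes from downstream error and persists as all steps shrink in proportion. Discarding errors below a gap-dependent tolerance follows the clipping idea of Simchowitz and Jamieson (2019).

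## F LIMITATIONS AND OPEN DIRECTIONS

**Sharpness.** For $A\ge3$, the two thresholds differ by a factor of order $L^2$. They match at bounded branching and small gap, and we have not optimized their dependence on $B$ or the constants depending on $A$. If every stage can pay a unit reward, the normalization $\Delta=\Delta_{\min}/H$ makes the horizon factor $\exp(O(H\log H))$ for fixed $A$, $B$, and $\Delta_{\min}$.

**Step sizes.** Theorems 5.1 and 5.2 assume a polynomial step cap, while Corollary 5.3 allows all steps up to one. The upper bounds use the episode budget, and Theorem 3.1 also uses a lower bound on the gap. Time-varying and state-dependent profiles are not covered.

**Policy class.** The analysis needs zero initialization and separate logits at each state. We do not know whether a similar transition occurs when parameters are shared across stages.
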